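\documentclass{siamart171218}
\usepackage{amsfonts}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}

\title{Ideal Block Diagonal Preconditioners for Nonsingular Multiple Saddle Point Systems with Rank-Deficient Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsingular symmetric block tridiagonal matrices whose $N$ diagonal blocks are semidefinite with alternating signs. With no assumption on the rank of any block, we construct a positive definite block diagonal preconditioner that leaves at most $3N^2/2$ distinct eigenvalues, all in a finite set that depends only on $N$. If the off-diagonal blocks have full row rank, fewer than $9N/2$ eigenvalues suffice, and $\lfloor 3N/2\rfloor$ can be necessary. If the leading block is also definite, the minimum is exactly $N$. For nonsingular block arrow saddle point matrices with semidefinite diagonal blocks, $3N-1$ eigenvalues suffice whatever the ranks.
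\end{abstract}

\section{Introduction}
The multiple saddle point matrices of this paper have the block tridiagonal form
\begin{equation}\label{eqn:tri}
\K=\begin{bmatrix}
A_1 & B_1^T & & \\
B_1 & -A_2 & \ddots & \\
 & \ddots & \ddots & B_{N-1}^T\\
 & & B_{N-1} & (-1)^{N-1}A_N
\end{bmatrix}
\end{equation}
or the block arrow form
\begin{equation}\label{eqn:arrow}
\K=\begin{bmatrix}
A_1 & B_1^T & \cdots & B_{N-1}^T\\
B_1 & -A_2 & & \\
\vdots & & \ddots & \\
B_{N-1} & & & -A_N
\end{bmatrix}.
\end{equation}
Our only standing assumptions are that each $A_j\in\mathbb{R}^{n_j\times n_j}$ is symmetric positive semidefinite and that $\K$ is nonsingular. By a \emph{preconditioner} we mean a symmetric positive definite matrix $\PP=\diag(P_1,\dots,P_N)$ with the same partition. If $\PP^{-1}\K$ has $d$ distinct eigenvalues, MINRES terminates within $d$ steps in exact arithmetic.

For $N=2$, $A_1$ definite and $A_2=0$, Murphy, Golub and Wathen \cite{mgw} obtain the three eigenvalues $1$ and $(1\pm\sqrt5)/2$. Neither the count nor the values depend on the matrix. Bradley \cite{bradley} asks for such \emph{ideal} preconditioners when $A_1$ is singular. Building on \cite{gs}, she splits the constraints into two groups, which gives \cref{eqn:arrow} with $N=3$ and $A_2=A_3=0$, and obtains the eigenvalues $-1,1,2$ under a rank condition called minimal independence. Her preconditioner without that condition is indefinite and not block diagonal. Bradley and Greif \cite{bg24} treat any nullity of $A_1$ when $N=2$ and $A_2=0$.

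Less is known for more blocks, or for nonzero trailing diagonal blocks. The usual hypothesis there is the following.

\begin{definition}[Definite Schur complements]
The matrix \cref{eqn:tri} has \underline{definite Schur complements} if $S_1=A_1$ and $S_{j+1}=A_{j+1}+B_jS_j^{-1}B_j^T$, $1\le j<N$, are all positive definite.
\end{definition}

Under this hypothesis, Sogn and Zulehner \cite{sz} show that $\diag(S_1,\dots,S_N)$ leaves at most $N(N+1)/2$ eigenvalues if $A_2,\dots,A_N$ vanish. Otherwise the eigenvalues lie in known intervals \cite{bmpp,bg23,sz}, but their number is unbounded, already for $N=2$ \cite{so}. Pearson and Potschka \cite{pp} obtain two eigenvalues with a positive definite matrix that is not block diagonal. Block diagonal preconditioners for \cref{eqn:arrow} are analyzed in \cite{bb,bg26}.

We show that ideal block diagonal preconditioners require neither rank conditions nor zero diagonal blocks. In each case of \cref{tab:summary} we obtain at most $d$ distinct eigenvalues, all belonging to
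$$
\Lambda_d=\{\pm16^{-k}: k=0,1,\dots,d-1\}.
$$
Thus both the number of MINRES steps and the preconditioned condition number are bounded in terms of $N$ alone.

\Cref{sec:special} turns a block elimination without growth into a preconditioner and settles two special cases. \Cref{sec:elim} constructs such eliminations for arbitrary ranks. \Cref{sec:general} gives the general theorem and a lower bound.

\begin{table}[tbh]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Form & Further assumption & $d$ & Result\\ \hline
tridiagonal & definite Schur complements & $N$ (optimal) & \Cref{thm:definite}\\
arrow & none & $3N-1$ & \Cref{thm:arrow}\\
tridiagonal & all $B_j$ of full row rank & $\lfloor9N/2\rfloor-2$ & \Cref{thm:main}\\
tridiagonal & none & $\lfloor3N^2/2\rfloor$ & \Cref{thm:main}\\ \hline
\end{tabular}
\caption{Eigenvalue counts under the standing assumptions. The third cannot be reduced below $\lfloor3N/2\rfloor$ (\cref{thm:lower}).}\label{tab:summary}
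\end{table}

\section{Preconditioners for special cases}\label{sec:special}
We regard $\K$ and $\PP$ as bilinear forms on $V=V_1\oplus\dots\oplus V_N$, where $V_j=\mathbb{R}^{n_j}$. Blocks of dimension zero are allowed, and $V_j=\{0\}$ for $j\notin\{1,\dots,N\}$. Let $\varepsilon_j=\pm1$ be the sign with which $A_j$ enters $\K$, and let $a(x)=\sum_jx_j^TA_jx_j$. We use the following terms.
\begin{itemize}
\item We write $x\perp y$ if $x^T\K y=0$.
\item Two subspaces are \emph{dual} if $\K$ is a nondegenerate pairing between them.
\item A vector or subspace is \emph{flat} if $a$ vanishes on it. A flat vector $x\in V_j$ satisfies $x\perp V_j$.
\item A subspace $F$ is \emph{graded} if it is the sum of the spaces $F_j=F\cap V_j$.
\end{itemize}

If $D$ is graded and the restriction $\K|_D$ is nonsingular, the Schur complement is the form $(\K/D)(x,y)=(x+w)^T\K y$, where $w\in D$ is determined by $x+w\perp D$. For $x\in V_j$ we put
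$$
s_D(x)=\varepsilon_j\,(\K/D)(x,x).
$$

\subsection{From an elimination order to a preconditioner}

\begin{lemma}\label{lem:saddle}
Let $x\in V_j$, and let $D^-$ be the part of $D$ in the blocks of sign $-\varepsilon_j$. Then
$$
0\le s_D(x)\le a(x)+\sup_{v\in D^-}\big(2x^T\K v-a(v)\big).
$$
\end{lemma}
\begin{proof}
Let $D^+$ be the part of $D$ in the other blocks. On $D^+\times D^-$, the function
$$
f(u,v)=\varepsilon_j(x+u+v)^T\K(x+u+v)=a(x+u)+2\varepsilon_j(x+u)^T\K v-a(v)
$$
is convex in $u$ and concave in $v$. Its value at its stationary point $(u_*,v_*)$ is $s_D(x)$. Hence $0\le f(u_*,0)\le s_D(x)\le f(0,v_*)$.
\end{proof}

\begin{definition}[Monotone elimination]
Let $V=U_1\oplus\dots\oplus U_\nu$, with each $U_i$ contained in one block. Put $D^{(0)}=\{0\}$ and $D^{(i)}=U_1\oplus\dots\oplus U_i$. The sequence $U_1,\dots,U_\nu$ is a \underline{monotone elimination} if, for $i=1,\dots,\nu$ and every nonzero $x\in U_i$,
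$$
s_{D^{(i-1)}}(x)>0\qquad\text{and}\qquad s_{D^{(l)}}(x)\le s_{D^{(i-1)}}(x)\quad(0\le l<i).
$$
Zero subspaces are discarded, and the number of remaining terms is the \underline{length}.
\end{definition}

The first condition says that the pivots are definite, so each Schur complement exists in turn. The second says that a diagonal block is largest when it becomes the pivot.

The next lemma converts such an elimination into a preconditioner. Fixed point arguments with separated target eigenvalues are classical in the scalar multiplicative inverse eigenvalue problem \cite{hadeler}. Here the unknowns are matrices, and monotonicity makes the required separation an absolute constant.

\begin{lemma}\label{lem:pin}
Let $U_1,\dots,U_\nu$ be a monotone elimination, and let $\sigma_i$ be the sign of the block containing $U_i$. There is a preconditioner for which $\PP^{-1}\K$ has the eigenvalues $\lambda_i=\sigma_i16^{1-i}$, with respective multiplicities $\dim U_i$. On $U_i$, the form $\PP$ lies between $\frac23$ and $\frac43$ times $16^{i-1}s_{D^{(i-1)}}$.
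\end{lemma}
\begin{proof}
Choose a basis of each $U_i$ in which $s_{D^{(i-1)}}$ is the identity. Then $\K=L\Sigma L^T$, with $L$ unit block lower triangular and $\Sigma=\diag(\sigma_iI)$. For $l<i$, the restrictions of $s_{D^{(l-1)}}$ and $s_{D^{(l)}}$ to $U_i$ lie between $0$ and $I$ and differ by $\pm L_{il}L_{il}^T$. Thus $\|L_{il}\|\le1$ in the spectral norm.

We seek $\PP=\diag(16^{l-1}Q_l)$ with $Q$ in
$$
\mathcal{Q}=\{(Q_1,\dots,Q_\nu): Q_l=Q_l^T,\ \|Q_l-I\|\le\tfrac13\}.
$$
Such a form is also block diagonal in the original partition. Fix $i$, and let the subscripts $<$ and $>$ select the indices below and above $i$. Put $\Omega=\diag(4^{l-i}I)_{l<i}$, $\Gamma=\diag(4^{i-l}I)_{l>i}$, and
$$
\mathcal{M}=\K-\sigma_i\diag\big(\Omega Q_<\Omega,\ 0,\ \Gamma^{-1}Q_>\Gamma^{-1}\big).
$$
This is $\K-\lambda_i\PP$ with the term $Q_i$ omitted. Let $\sigma_i\Phi_i(Q)$ be the Schur complement of $\mathcal{M}$ onto block $i$. We show that $\Phi$ is a well-defined contraction of $\mathcal{Q}$.

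First we eliminate the blocks before $i$. For $m\ge i$, let
$$
g_m=\Omega\K_{<<}^{-1}\K_{<m}=\Omega L_{<<}^{-T}L_{m<}^T,\qquad E=\Omega\K_{<<}^{-1}\Omega .
$$
By substitution, block $i-k$ of $L_{<<}^{-T}L_{m<}^T$ has norm at most $2^{k-1}$. Likewise, the block norms in column $i-k$ of $L_{<<}^{-1}$ sum to at most $2^{k-1}$. Since $\sum_{k\ge1}16^{-k}4^{k-1}=\frac1{12}$, we get
$$
\|g_m\|^2\le\tfrac1{12},\qquad \|E\|\le\|L_{<<}^{-1}\Omega\|^2\le\tfrac1{12}.
$$
Hence $\|EQ_<\|\le\frac19$, the block $\mathcal{M}_{<<}$ is invertible, and
\begin{equation}\label{eqn:left}
\Omega\mathcal{M}_{<<}^{-1}\K_{<m}=(I-\sigma_iEQ_<)^{-1}g_m,\qquad\|(I-\sigma_iEQ_<)^{-1}\|\le\tfrac98.
\end{equation}
The elimination leaves $S'-\sigma_i\diag(0,\Gamma^{-1}Q_>\Gamma^{-1})$, where
$$
S'_{mm'}=\sum_{l=i}^{\min(m,m')}\sigma_lL_{ml}L_{m'l}^T-\sigma_ig_m^TQ_<(I-\sigma_iEQ_<)^{-1}g_{m'}.
$$
The last term has norm at most $\frac1{12}\cdot\frac43\cdot\frac98=\frac18$. Therefore $\|S'_{ii}-\sigma_iI\|\le\frac18$ and $\|S'_{i+k,i+k'}\|\le\min(k,k')+\frac98$.

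Next we eliminate the blocks after $i$. Bounding a minimum by a geometric mean gives
$$
\|\Gamma S'_{>>}\Gamma\|\le\sum_{k\ge1}(k+\tfrac98)16^{-k}<0.1462,\qquad
\|\Gamma S'_{>i}\|^2\le\tfrac{81}{64}\cdot\tfrac1{15}<0.085.
$$
So $\Gamma S'_{>>}\Gamma-\sigma_iQ_>$ has an inverse of norm at most $1/0.52$. Thus $\Phi_i(Q)$ exists, and
$$
\|\Phi_i(Q)-I\|\le\tfrac18+0.085/0.52<\tfrac13.
$$

Finally we bound the derivative. Extend a unit vector $v_i$ to the vector $v$ for which $\mathcal{M}v$ vanishes outside block $i$. Then $\|\Gamma^{-1}v_>\|^2\le0.085/0.52^2<0.315$, so
$$
\sum_{m\ge i}\|v_m\|\le1+\sqrt{0.315/15}<1.15.
$$
By \cref{eqn:left}, $\|\Omega v_<\|^2\le\frac{81}{64}\cdot\frac1{12}\cdot1.15^2<0.14$. The derivative of $v_i^T\Phi_i(Q)v_i$ in a direction $\dot Q$ is $-\sum_{l\ne i}16^{l-i}v_l^T\dot Q_lv_l$, whose modulus is at most $0.455\max_l\|\dot Q_l\|$.

As $\mathcal{Q}$ is closed and convex, $\Phi$ has a fixed point in it. At that point the Schur complement of $\K-\lambda_i\PP$ onto block $i$ is zero, so $\lambda_i$ has multiplicity $\dim U_i$. These multiplicities sum to $\dim V$.
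\end{proof}

\subsection{A preconditioner for definite Schur complements}

\begin{theorem}\label{thm:definite}
Suppose that \cref{eqn:tri} has definite Schur complements. There is a preconditioner with $\frac23S_j\preceq16^{1-j}P_j\preceq\frac43S_j$ for which $\PP^{-1}\K$ has the eigenvalues $(-16)^{1-j}$, with respective multiplicities $n_j$, provided all $n_j\ge1$. If in addition all $B_j$ have full row rank, no preconditioner leaves fewer than $N$ distinct eigenvalues.
\end{theorem}
\begin{proof}
When we eliminate $V_1,\dots,V_N$ in order, the form on $V_j$ changes at most once, from $A_j$ to $S_j\succeq A_j$. This elimination is monotone, and \cref{lem:pin} applies.

If the $B_j$ have full row rank, then for every $\PP$ the $(N,1)$-block of $(\PP^{-1}\K)^k$ is zero for $k<N-1$ and nonzero for $k=N-1$. The minimal polynomial therefore has degree at least $N$, and $\PP^{-1}\K$ is diagonalizable.
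\end{proof}

\subsection{A preconditioner for the block arrow form}

\begin{theorem}\label{thm:arrow}
For every nonsingular matrix \cref{eqn:arrow} there is a preconditioner that leaves at most $d=3N-1$ distinct eigenvalues, all in $\Lambda_d$. If $A_2,\dots,A_N$ vanish, we may take $d=2N$.
\end{theorem}
\begin{proof}
For $j\ge2$ write $V_j=T_j\oplus Z_j$, with $Z_j=\ker(A_j)$. Eliminating $T_2,\dots,T_N$ increases $A_1$ step by step to a matrix $\hat A$. What remains is a nonsingular saddle point matrix on $V_1\oplus Z$, where $Z=\bigoplus Z_j$, with zero trailing block.

Hence $\hat A$ is definite on $W=\{x\in V_1:x\perp Z\}$, and the $\hat A$-orthogonal complement $Y$ of $W$ in $V_1$ is dual to $Z$. Split $Y=\bigoplus Y_j$ so that $Y_j\perp Z_k$ for $j\ne k$. Write $Y_j=Y_j^0\oplus Y_j'$ with $Y_j^0=Y_j\cap\ker(\hat A)$, and let $Z_j=Z_j^0\oplus Z_j'$ be the dual splitting.

A vector of $\ker(\hat A)$ is flat and orthogonal to every $T_k$. So each $Y_j^0\oplus Z_j^0$ decouples from the rest of $\K$, and in dual bases it has the eigenvalues $\pm1$. On the rest we use the order
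$$
T_2,\dots,T_N,\ W,\ Y_2',Z_2',\ \dots,\ Y_N',Z_N'.
$$
Eliminating $W$ changes no later block. Eliminating $Y_j'$ raises the form on $Z_j'$ from zero to a definite form, and it can only lower the forms on later $Y_k'$. Eliminating $Z_j'$ then restores all later blocks, because $Z_j'$ is coupled only to $Y_j'$.

The elimination is therefore monotone. Its length is at most $3N-2$, or $2N-1$ if all $T_j$ vanish. Apply \cref{lem:pin} and include the eigenvalues $\pm1$, one of which is $\lambda_1$ unless the elimination is empty.
\end{proof}

\begin{remark}
For the $3\times3$ system of \cite{bradley}, this gives at most six eigenvalues for any splitting of the constraints, with or without minimal independence.
\end{remark}

\section{Elimination orders for the saddle point matrix}\label{sec:elim}
From now on $\K$ has the form \cref{eqn:tri}. If all $A_j$ vanish, there is no definite first pivot. We show that direct summands of this kind are all that must be set aside.

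\begin{definition}[Reduced matrix]
A \underline{flat summand} is a flat graded subspace $C$ that has a graded complement $V'$ with $C\perp V'$. We call $\K$ \underline{reduced} if its only flat summand is $\{0\}$.
\end{definition}

\subsection{Removable subspaces}

\begin{definition}[Removable subspace]
Let $V=F\oplus V'$ with both terms graded. We call $F$ \underline{removable} if, for all integers $j$ of one fixed parity, there are splittings $F_j=T_j\oplus R_j$ such that
\begin{itemize}
\item[(R1)] $a$ is definite on $T_j$, and $R_j$ is flat and dual to $F_{j+1}$;
\item[(R2)] $R_j\perp V'$, \ $T_j\perp V'_{j-1}\oplus V'_j$, \ and \ $F_{j+1}\perp V'_j\oplus V'_{j+2}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:remove}
Let $F$ be removable, and let $j$ range over the chosen parity.
\begin{itemize}
\item[(a)] $\K|_F$ is nonsingular. The form $\K'=\K/F$ on $V'$ is obtained from $\K|_{V'}$ by adding $\max_{t\in T_j}(2x^T\K t-a(t))$ to $a(x)$ on each $V'_{j+1}$. In particular, $\K'$ is again a nonsingular matrix of the form \cref{eqn:tri}.
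\item[(b)] A monotone elimination of $\K|_F$ followed by one of $\K'$ is a monotone elimination of $\K$.
\item[(c)] If $\K$ is reduced and $\K|_F$ has a monotone elimination, then $\K'$ is reduced.
\item[(d)] If for each $j$ no nonzero $y\in F_{j+1}$ satisfies $y\perp F_{j+2}$, then $F_N,\dots,F_1$ is a monotone elimination of $\K|_F$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $T=\bigoplus T_j$, $R=\bigoplus R_j$ and $Y=\bigoplus F_{j+1}$. The pairing of $R$ with $Y$ is block bidiagonal with invertible diagonal blocks, so these spaces are dual. Also $R\perp T\oplus R\oplus V'$.

(a) If $t+r+y\perp F$, testing against $R$, $T$ and $Y$ in turn gives $y=0$, $t=0$ and $r=0$. For $x\in V'$, choose $t\in T$ with $x+t\perp T$, and then $r\in R$ with $x+t+r\perp Y$. We obtain $x+t+r\perp F$. Since $r\perp V'$, the forms $\K/F$ and $\K/T$ agree on $V'$. The stated formula follows because, within $V'$, the space $T_j$ is coupled only to $V'_{j+1}$.

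(b) Let $D\subseteq F$ be graded, with $\K|_D$ nonsingular. For $x\in V'_j$ we have $x\perp Y$, so \cref{lem:saddle} gives $s_D(x)\le a(x)$. For $x\in V'_{j+1}$, the supremum in that lemma is at most the maximum in (a). In both cases
\begin{equation}\label{eqn:dominate}
0\le s_D(x)\le s_F(x).
\end{equation}
The right side is the initial diagonal value for $\K'$. Since Schur complements can be taken successively, the combined elimination is monotone.

(c) Let $C$ be a flat summand of $\K'$, and let $x\in C$ lie in one block. By \cref{eqn:dominate}, $s_{D^{(l)}}(x)=0$ at every stage of the elimination $U_1,U_2,\dots$ of $F$. Taking $l=0$ gives $a(x)=0$. If $x\perp D^{(l-1)}$, then $s_{D^{(l)}}(x)=0$ and the definiteness of the $l$th pivot force $x\perp U_l$. Hence $C\perp F$, so $\K$ and $\K'$ agree on $C\times V'$. Thus $C$ is a flat summand of $\K$, and $C=\{0\}$.

(d) As in \cref{thm:definite}, each diagonal form changes at most once, by an increase. It remains to check definiteness. If the earlier pivots are definite, the pivot on $F_k$ vanishes at $x$ only if $x$ is flat and $x\perp F_{k+1}$. For $k=j+1$, the hypothesis gives $x=0$. For $k=j$, flatness gives $x\in R_j$, and duality gives $x=0$.
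\end{proof}

We will produce removable subspaces from a standard fact of linear algebra.

\begin{lemma}\label{lem:split}
Let $E_0\to E_1\to\dots\to E_r$ be linear maps, each denoted by $\varphi$. Given a subspace $C_0\subseteq E_0$, put $C_{i+1}=\varphi C_i$. There are complements $E_i'$ of $C_i$ in $E_i$ with $\varphi E_i'\subseteq E'_{i+1}$.
\end{lemma}
\begin{proof}
Choose $E_r'$ freely and work backwards. Since $\varphi C_i=C_{i+1}$, we have $C_i+\varphi^{-1}(E'_{i+1})=E_i$. So $\varphi^{-1}(E'_{i+1})$ contains a complement of $C_i$.
\end{proof}

\subsection{Elimination in two sweeps}
Starting from $M_1=V_1$, define for odd $j$
\begin{gather*}
Z_j=\{x\in M_j:a(x)=0\},\qquad W_{j+1}=\{y\in V_{j+1}:y\perp Z_j\},\\
M_{j+2}=\{x\in V_{j+2}:x\perp W_{j+1}\}.
\end{gather*}
We claim that no nonzero $z\in Z_j$ satisfies $z\perp V_{j+1}$, and that there are unique linear maps
\begin{equation}\label{eqn:psi}
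\psi:M_{j+2}\to Z_j,\qquad x+\psi x\perp V_{j+1}.
\end{equation}
Suppose that the earlier maps are defined. If $z\in Z_j$ and $z\perp V_{j+1}$, then $z+\psi z+\psi^2z+\cdots$ is a null vector of $\K$, so $z=0$. Thus $\K$ identifies $Z_j$ with the functionals on $V_{j+1}$ that vanish on $W_{j+1}$, and this defines the next map.

\begin{proposition}\label{prop:sweeps}
Suppose that $B_j$ has full row rank for odd $j$, and that the maps \cref{eqn:psi}, for odd $j\le N$, are either all injective or all surjective. Then $V=H\oplus G$, with both terms graded, where:
\begin{itemize}
\item[(a)] $H$ is removable for the odd parity with all $T_j=\{0\}$, and $\psi H_{j+2}\subseteq H_j\subseteq Z_j$ for odd $j$;
\item[(b)] $\K|_G$ has a monotone elimination of length at most $2N-1$.
\end{itemize}
In the surjective case $H=\{0\}$.
\end{proposition}
\begin{proof}
We construct $V=H\oplus F\oplus X$ by descending through the odd indices $j$. Suppose that $V_{j+2}=M_{j+2}\oplus X_{j+2}$ and $M_{j+2}=H_{j+2}\oplus F_{j+2}$. This is trivial when $j+2>N$.

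No nonzero vector of $X_{j+2}$ is orthogonal to $W_{j+1}$. So every functional on $X_{j+2}$ is represented by a vector of $W_{j+1}$, and $W_{j+1}$ has a complement $Y_{j+1}$ in $V_{j+1}$ with $Y_{j+1}\perp X_{j+2}$. This complement is dual to $Z_j$. Put
$$
T_j=\{x\in M_j:x\perp Y_{j+1}\},\qquad X_j=\{x\in V_j:x\perp T_j\oplus Y_{j+1}\}.
$$
Then $M_j=T_j\oplus Z_j$, and $a$ is definite on $T_j$. It follows that $M_j$ is dual to $T_j\oplus Y_{j+1}$, so $V_j=M_j\oplus X_j$.

Let $R_j=\psi F_{j+2}$, and choose a complement $H_j$ of $R_j$ in $Z_j$ that contains $\psi H_{j+2}$. This is possible if $\psi$ is injective. In the surjective case, $H_{j+2}=\{0\}$ by induction, so $R_j=Z_j$ and $H_j=\{0\}$. Finally, put
\begin{gather*}
F_j=T_j\oplus R_j,\qquad X_{j+1}=W_{j+1},\\
F_{j+1}=\{y\in Y_{j+1}:y\perp H_j\},\qquad H_{j+1}=\{y\in Y_{j+1}:y\perp R_j\}.
\end{gather*}

By construction,
$$
Y_{j+1}\perp T_j\oplus X_j\oplus X_{j+2},\qquad X_{j+1}\perp Z_j\oplus M_{j+2},\qquad T_j\perp X_j.
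$$
By \cref{eqn:psi}, we also have $F_{j+1}\perp H_{j+2}$ and $H_{j+1}\perp F_{j+2}$. These relations give (a) with $G=F\oplus X$. They also show that $F$ is removable for $\K|_G=\K/H$, with complement $X$.

If $y\in F_{j+1}$ and $y\perp F_{j+2}$, then $y\perp R_j$ and so $y=0$. By \cref{lem:remove}(d), we may eliminate $F_N,\dots,F_1$.

The remaining matrix on $X$ has definite Schur complements, by induction on the block index. Indeed, $X_1=\{0\}$. A null vector of the pivot on $X_{j+1}$ is orthogonal to $X_j$ and, by \cref{lem:remove}(a), to $T_j$. It is also orthogonal to $Z_j$, hence to $V_j$, and it vanishes because $B_j$ has full row rank. A null vector of the pivot on $X_{j+2}$ is orthogonal to $W_{j+1}$, so it lies in $M_{j+2}\cap X_{j+2}=\{0\}$. By \cref{lem:remove}(b), $F_N,\dots,F_1,X_2,\dots,X_N$ is a monotone elimination of $\K|_G$.
\end{proof}

\subsection{Paired matrices}
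In \cite{bradley}, the kernel of the leading block is paired with an equal number of constraints. We now consider matrices that consist entirely of such pairs. They have an antitriangular structure of the kind studied in \cite{pw}. We reuse the letters $Z_j$ and $Y_j$, which may now occur at both parities.

\begin{definition}[Paired matrix]
We call $\K$ \underline{paired up to $k$} if there are splittings $V_j=Z_j\oplus Y_j$ for $j\le k$, with $Y_1=\{0\}$, such that for $j<k$
$$
Z_j\text{ is flat},\qquad Z_j\perp Z_{j+1},\qquad Z_j\text{ is dual to }Y_{j+1}.
$$
We call $\K$ \underline{paired} if it is paired up to $N+1$.
\end{definition}

These conditions hold equally for any other complements $Y_j$ of the $Z_j$. By adjusting $Y_{k-1},\dots,Y_2$ in turn, we can therefore keep $Y_k$ fixed and arrange that
\begin{equation}\label{eqn:yy}
Y_j\perp Y_{j+1}\qquad(j<k).
\end{equation}
For paired $\K$, we define $\varphi:Y_j\to Y_{j+2}$ by $y+\varphi y\perp Z_{j+1}$.

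\begin{proposition}\label{prop:paired}
A reduced paired matrix has a monotone elimination of length at most $2\lfloor N^2/2\rfloor-N+1$. If $Z_j=\{0\}$ and $\varphi Y_j=Y_{j+2}$ for all even $j\ge2$, it has one of length at most $2N-1$.
\end{proposition}
\begin{proof}
Arrange \cref{eqn:yy}. We empty the blocks $p=1,\dots,N-1$ in turn. Suppose that $V_j=\{0\}$ for $j<p$, so that $V_p=Z_p$.

Given a subspace $C\subseteq Y_{p+1}$, apply \cref{lem:split} to $Y_{p+1}\to Y_{p+3}\to\cdots$. For $j=p,p+2,\dots$ we obtain splittings $Y_{j+1}=G_{j+1}\oplus Y'_{j+1}$ that $\varphi$ respects, with $G_{p+1}=C$ and $G_{j+3}=\varphi G_{j+1}$. Let $Z_j=G_j\oplus Z_j'$ be the dual splittings, so that $G_j\perp Y'_{j+1}$ and $Z_j'\perp G_{j+1}$. The definition of $\varphi$ then gives $G_{j+2}\perp Y'_{j+1}$ and $Z'_{j+2}\perp G_{j+1}$.

Hence $G(C)=\bigoplus_kG_k$ is removable, with all $T_j=\{0\}$. Its complement $V'$ is the sum of the primed spaces and the spaces $Z_k$, $Y_k$ that were not split.

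First let $C$ consist of those $y\in Y_{p+1}$ for which $y,\varphi y,\varphi^2y,\dots$ are all flat. Then $G(C)$ is a flat summand, so $C=\{0\}$.

Now take $G=G(Y_{p+1})$. Since $Z_N=\{0\}$, this space lies in $m_p=2\lfloor(N-p+1)/2\rfloor$ consecutive blocks starting at $p$. Number these blocks backwards, and change the sign of $\K|_G$ if needed to restore the form \cref{eqn:tri}. The spaces $G_k\subseteq Y_k$ now occupy the odd positions, and the odd-numbered off-diagonal blocks are invertible.

By induction along the new numbering, the maps \cref{eqn:psi} for this matrix are the restrictions of $\varphi$ to the preimages in $G$ of
$$
\{y\in G_k: y,\varphi y,\varphi^2y,\dots\text{ are flat}\}.
$$
For $k>p+1$ they are surjective because $G_k=\varphi G_{k-2}$. For $k=p+1$ the target is zero, as just shown. By \cref{prop:sweeps}, $\K|_G$ has a monotone elimination of length at most $2m_p-1$.

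By \cref{lem:remove}, the remainder $\K/G=\K|_{V'}$ is reduced. It is paired and has $V'_p=\{0\}$, so we may continue. Nothing remains after $p=N-1$, and the total length is at most
$$
\sum_{p=1}^{N-1}(2m_p-1)=2\lfloor N^2/2\rfloor-N+1.
$$
Under the additional hypothesis, the first step already has $G=V$.
\end{proof}

\subsection{Arbitrary ranks}
It remains to turn a general matrix into a paired one.

\begin{proposition}\label{prop:step}
Let $\K$ be reduced and paired up to $k\le N$. There is a removable subspace $F$ such that $\K|_F$ has a monotone elimination of length at most $2\lceil k/2\rceil-1$, and $\K/F$ is reduced and paired up to $k+1$.
\end{proposition}
\begin{proof}
Throughout this proof, $j\le k$ has the parity of $k$. Define $\psi:Z_j\to Z_{j-2}$ by $z+\psi z\perp V_{j-1}$. This is possible, and unique, because $Z_j$ and $Z_{j-2}$ are orthogonal to $Z_{j-1}$, while $Z_{j-2}$ is dual to $Y_{j-1}$.

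Apply \cref{lem:split} to $Z_k\to Z_{k-2}\to\cdots$ and the subspace of flat vectors in $Z_k$. Apply it again to the resulting sequence of complements and the whole of its first space. We obtain splittings $Z_j=F_j\oplus Z_j'$ with
$$
\psi F_j=F_{j-2},\qquad\psi Z_j'\subseteq Z'_{j-2},\qquad Z_k'=\{z\in Z_k:a(z)=0\}.
$$
Since $a$ is definite on $F_k$, we can choose $Y_k\perp F_k$. We then arrange \cref{eqn:yy}. For $j<k$, let $Y_{j+1}=F_{j+1}\oplus Y'_{j+1}$ be the splitting dual to that of $Z_j$. All other blocks of $F$ are zero. Put
$$
V'_j=Z'_j\oplus Y_j,\qquad V'_{j-1}=Z_{j-1}\oplus Y'_{j-1},\qquad V'_l=V_l\quad(l>k).
$$

For $j<k$, duality gives $F_j\perp Y'_{j+1}$ and $F_{j+1}\perp Z_j'$. The definition of $\psi$ then gives $F_{j+2}\perp Y'_{j+1}$ and $F_{j+1}\perp Z'_{j+2}$. Consecutive spaces $Z_l$ are orthogonal, as are consecutive spaces $Y_l$, and $F_k\perp V'_k$. Thus $F$ is removable, with $T_k=F_k$ and with $R_j=F_j$ for $j<k$.

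A vector of $F_{j+1}$ orthogonal to $F_{j+2}$ is orthogonal to $\psi F_{j+2}=F_j$, and so vanishes. By \cref{lem:remove}(d), $F_k,\dots,F_1$ is a monotone elimination. For even $k$ we have $F_1=\{0\}$, which gives the stated length.

The matrix $\K'=\K/F$ is reduced, and it differs from $\K|_{V'}$ only in diagonal block $k+1$. So it is paired up to $k$, and $Z_k'$ is flat. If $z\in Z_k'$ and $z\perp V_{k+1}$, then $z+\psi z+\psi^2z+\cdots$ is a null vector of $\K'$, so $z=0$. Taking $Z_{k+1}=\{x\in V_{k+1}:x\perp Z_k'\}$ and any complement $Y_{k+1}$ shows that $\K'$ is paired up to $k+1$.
\end{proof}

\begin{theorem}\label{thm:elim}
Every reduced nonsingular matrix \cref{eqn:tri} has a monotone elimination of length at most $\lfloor3N^2/2\rfloor-N+1$. If all $B_j$ have full row rank, it has one of length at most $4N-2$.
\end{theorem}
\begin{proof}
Every matrix is paired up to $1$. Apply \cref{prop:step} for $k=1,\dots,N$ and then \cref{prop:paired}, and join the eliminations by \cref{lem:remove}(b). The total length is at most
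$$
\lceil N^2/2\rceil+2\lfloor N^2/2\rfloor-N+1=\lfloor3N^2/2\rfloor-N+1.
$$

If all $B_j$ have full row rank, the maps \cref{eqn:psi} are injective. Take $V=H\oplus G$ from \cref{prop:sweeps}. Flat vectors of $H$ are orthogonal to $G$, so $\K|_H$ is reduced. It is paired, with its odd blocks as the spaces $Z_j$ and its even blocks as the spaces $Y_j$.

For odd $j$, $z\in H_{j+2}$ and $y\in H_{j+1}$, we have
$$
z^T\K(\varphi y)=-z^T\K y=(\psi z)^T\K y.
$$
So $\varphi$ is the adjoint of an injective map and is surjective. By \cref{prop:paired}, $\K|_H$ has a monotone elimination of length at most $2N-1$. We follow it by that of $\K/H=\K|_G$.
\end{proof}

\section{A preconditioner for the general case}\label{sec:general}
Flat summands are treated directly.

\begin{lemma}\label{lem:flat}
If all $A_j$ vanish in the nonsingular matrix \cref{eqn:tri}, there is a preconditioner for which all eigenvalues lie in $\Lambda_{\lfloor N/2\rfloor}$.
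\end{lemma}
\begin{proof}
The off-diagonal blocks map each odd $V_j$ to the dual spaces of its neighbors. A diagram of finite-dimensional vector spaces and linear maps along a path, with any orientation, is a direct sum of interval diagrams \cite{gabriel}. An interval diagram has one-dimensional spaces and identity maps on an interval, and zero spaces elsewhere.

In suitable bases of the $V_j$, therefore, $\K$ is a direct sum of scalar tridiagonal matrices $K$ with zero diagonal and unit off-diagonal entries. By nonsingularity, each has even order $2r\le N$.

The Jacobi matrix of the uniform measure on $\Lambda_r$ has spectrum $\Lambda_r$ and positive off-diagonal entries $\beta_i$. Its diagonal is zero because the measure is symmetric. It equals $\Delta K\Delta$, where $\Delta=\diag(\delta_i)$, $\delta_1=1$ and $\delta_{i+1}=\beta_i/\delta_i$. We precondition $K$ by $\Delta^{-2}$.
\end{proof}

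We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\K$ be a nonsingular matrix \cref{eqn:tri} with all $A_j$ positive semidefinite. There is a symmetric positive definite block diagonal $\PP$ such that $\PP^{-1}\K$ has at most $d=\lfloor3N^2/2\rfloor$ distinct eigenvalues, all in $\Lambda_d$. If all $B_j$ have full row rank, the same holds with $d=\lfloor9N/2\rfloor-2$.
\end{theorem}
\begin{proof}
Split off flat summands until the remainder is reduced. This preserves full row rank of the $B_j$. Precondition the flat part by \cref{lem:flat}. Precondition the remainder by \cref{lem:pin}, using the elimination of \cref{thm:elim}, whose length we call $\nu$.

Put $h=\lfloor N/2\rfloor$. Every eigenvalue has modulus $16^{-k}$ with $0\le k<\max(\nu,h)$, and both signs can occur only for $k<h$. So there are at most $\max(\nu,h)+h$ distinct eigenvalues. Since $h\le N-1$, the bounds on $\nu$ make this at most $d$ in both cases.
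\end{proof}

The linear bound is optimal up to a factor of three. Moreover, a singular leading block can force more eigenvalues than the $N$ of \cref{thm:definite}.

\begin{theorem}\label{thm:lower}
For every $N\ge2$ there is a nonsingular matrix \cref{eqn:tri}, with all $B_j$ of full row rank and $A_2,\dots,A_N$ zero, for which every symmetric positive definite block diagonal preconditioner leaves at least $\lfloor3N/2\rfloor$ distinct eigenvalues.
\end{theorem}
\begin{proof}
Let $h=\lfloor N/2\rfloor$. Take the direct sum of two scalar tridiagonal matrices with unit off-diagonal entries, and place the $j$th coordinate of each in $V_j$. The first has order $N$ and diagonal $(1,0,\dots,0)$. The second has order $2h$ and zero diagonal. Both are nonsingular, and the total order is $n=N+2h$.

For any preconditioner, put $\hat\K=\PP^{-1/2}\K\PP^{-1/2}$. Its block diagonal part is $uu^T$, with $0\ne u\in V_1$. With $J=\diag(\varepsilon_jI)$, we have $Ju=u$ and
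\begin{equation}\label{eqn:anti}
\hat\K J+J\hat\K=2uu^T.
\end{equation}
Let $\mathcal{S}$ be the Krylov space of $\hat\K$ generated by $u$, let $m=\dim\mathcal{S}$, and let $\mathcal{S}'$ be its Euclidean orthogonal complement.

On $\mathcal{S}$ there are $m$ distinct eigenvalues, whose eigenvectors satisfy $u^Tv\ne0$. For two such eigenpairs, \cref{eqn:anti} gives
$$
(\lambda+\lambda')\,v^TJv'=2(u^Tv)(u^Tv')\ne0.
$$
So no two of these eigenvalues are negatives of each other.

The space $\mathcal{S}'$ is the span of all eigenvectors with $u^Tv=0$. Because each $B_j^T$ is injective, an eigenvector for a given eigenvalue is determined by its first block. As $n_1=2$, the eigenvalues on $\mathcal{S}'$ are simple. By \cref{eqn:anti} they occur in pairs $\pm\lambda$, and none is zero. Hence $n-m$ is even, and $m$ has the parity of $N$.

The blocks $B_1,\dots,B_{N-2}$ are invertible, so $u,\hat\K u,\dots,\hat\K^{N-2}u$ are independent. Thus $m\ge N-1$, and parity gives $m\ge N$. Each pair on $\mathcal{S}'$ contains a value that does not occur on $\mathcal{S}$. The number of distinct eigenvalues is therefore at least $m+(n-m)/2\ge N+h$.
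\end{proof}

\begin{remark}
The alternating signs cannot be dropped from \cref{thm:main}. For $0<c<1$, every positive diagonal preconditioner of $\begin{bmatrix}1&c\\c&1\end{bmatrix}$ leaves an eigenvalue ratio of at least $(1+c)/(1-c)$. So no finite set of eigenvalues serves for all $c$.
\end{remark}

\section{Discussion and conclusions}
For the saddle point matrices \cref{eqn:tri,eqn:arrow} with semidefinite $A_j$, nonsingularity alone guarantees a positive definite block diagonal preconditioner whose resulting spectrum lies in a set fixed in advance. Rank-deficiency affects only the size of that set.

Two quantitative questions remain open. For \cref{eqn:tri} with rank-deficient $B_j$, our upper bound is quadratic in $N$ and our lower bound is linear. Also, the bound $16^{d-1}$ on the condition number is independent of the matrix but grows rapidly with $N$, and we have not determined how far it can be lowered.

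Once a monotone elimination is known, the iteration $Q\leftarrow\Phi(Q)$ of \cref{lem:pin} at least halves the error in the preconditioner at each step. However, each step requires exact Schur complements, and finding the elimination requires exact null spaces. The preconditioners are thus benchmarks for what a block diagonal method can achieve, and we make no claim about their cost or their behavior in floating point arithmetic.

\end{document}
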